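# On Singular Infinite-Horizon Optimal Control – Dissipativity, Saturation and Lie Brackets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strict dissipativity in the state drives infinite-horizon optimal states to the optimal steady state. We ask whether the optimal inputs converge too when dynamics and cost are affine in the input. We assume analytic data, a compact convex input set, a smooth storage function with quadratic strictness, and an interior steady state whose linearization is stabilizable and has independent input directions. Near the steady state, each optimal input then either joins a singular arc after a short transient and converges exponentially, or lies on the boundary of the input set for almost all times. States and suitable adjoints converge exponentially in both cases. Three properties are equivalent: convergence of all optimal inputs, strict dissipativity in state and input along infinite-horizon optimal solutions, and Goh's condition on a certain stable manifold. If they fail, permanent saturation occurs on a set of initial states of density one at the steady state. We also determine the second-order expansion of the value function. For two inputs it is given by a Riccati equation in which the Lie bracket is a third input. Its weight depends on the input constraints, although these are inactive at the steady state.

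## 1 Introduction

Since Willems (1971), dissipation inequalities have been a standard tool for the long-run analysis of Optimal Control Problems (OCPs). Faulwasser and Kellett (2021) carried this approach over to constrained nonlinear infinite-horizon OCPs. Their dissipation inequality is strict in the state *and* the input, but it is imposed *only along optimal solutions*. They also do not require an input penalty, and they illustrate this with a singular harvesting problem.

For singular problems this notion of dissipativity is essential. If dynamics and cost are affine in the input, no differentiable storage function can certify strictness in the input for all admissible pairs around an interior steady state. Along optimal solutions such strictness remains possible. The converse result from primal stability in (Faulwasser and Kellett, 2021) obtains it by assuming that the optimal inputs converge exponentially. This raises the following question.

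*If a singular OCP is strictly dissipative in the state, when do its optimal inputs converge, and what do they do otherwise?*

We answer it under Assumptions 1–3 below: analytic data, quadratic strictness with a smooth storage function, and an interior steady state with a stabilizable linearization of full input rank.

- Near the steady state only two behaviors exist. The input becomes singular after a short transient and stays so, or it is saturated forever (Theorem 7).
- A necessary and sufficient condition on the problem data excludes the second behavior (Theorem 8). It always holds for one input. It fails for every positive definite quadratic state cost as soon as a Lie bracket of two input fields leaves the span of the input fields at the steady state (Corollary 9).
- Permanent saturation can lower the cost at leading order. The quadratic part of the value function is then not that of the linear-quadratic (LQ) approximation, and we determine it (Theorem 10).

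Section 2 states the problem and Section 3 contains the results. The relation to the literature, including the origin of the tools we use, is discussed in Section 4. Section 5 concludes.

## 2 Problem statement

We consider

$$
V_\infty(x_0)\doteq\inf_{u(\cdot)}\ \liminf_{T\to\infty}\int_0^T\ell(x,u)\,dt,\qquad \dot x=f(x,u),\quad x(0)=x_0,\quad (x,u)\in\mathbb X\times\mathbb U, \tag{1}
$$

where

$$
f(x,u)=f_0(x)+\sum_{i=1}^m u_if_i(x),\qquad \ell(x,u)=\ell_0(x)+\sum_{i=1}^m u_i\ell_i(x).
$$

We write $z=(x,u)$ and $G=[f_1,\dots,f_m]$. An optimal pair $z^\star$ attains a finite infimum in (1). Statements about inputs are understood up to null sets.

**Assumption 1 (Problem data).** The set $\mathbb X\subset\mathbb R^n$ is compact, and $\mathbb U\subset\mathbb R^m$ is compact and convex. The $f_i$ and $\ell_i$ are smooth, and they are real analytic near $0$. The point $\bar z=(0,0)\in\operatorname{int}(\mathbb X\times\mathbb U)$ satisfies $f(\bar z)=0$ and $\ell(\bar z)=0$.

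**Assumption 2 (Stabilizability).** The pair $(A,B)=(f_x,f_u)(\bar z)$ is stabilizable and $\operatorname{rank}B=m<n$.

Fix $K$ with $A+BK$ Hurwitz, and $\rho>0$ with $\{|u|\le\rho\}\subset\mathbb U$. We choose linear coordinates such that

$$
x=\begin{bmatrix}\eta\\ y\end{bmatrix},\qquad B=[b_1,\dots,b_m]=\begin{bmatrix}I\\0\end{bmatrix},\qquad A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix}.
$$

With $N(u)\doteq\sum_iu_i\,\partial f_i(0)$ we have, uniformly in $u\in\mathbb U$,

$$
\dot x=Bu+Ax+N(u)x+O(|x|^2),\qquad \dot\eta=u+O(|x|),\qquad \dot y=O(|x|). \tag{2}
$$

The letters $C,c,\beta$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the problem data.

### 2.1 Necessary conditions of optimality

Put $h_i=\ell_i+\lambda^\top f_i$ for $i=0,\dots,m$, and $h=(h_1,\dots,h_m)^\top$. The Hamiltonian is $H=h_0+u^\top h$. Let $\vec h_i=(\nabla_\lambda h_i,-\nabla_xh_i)$. An *extremal* is a solution of

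$$
(\dot x,\dot\lambda)=\vec h_0+\sum_iu_i\vec h_i,\qquad u(t)\in\arg\min_{w\in\mathbb U}w^\top h\quad\text{a.e.}
$$

Along an extremal the minimized Hamiltonian is constant. For time-varying data it is Lipschitz, with derivative $H_t$.

Let $h_{ij}\doteq\vec h_ih_j$ be the derivative of $h_j$ along $\vec h_i$, that is,

$$
h_{ij}=\nabla\ell_j^\top f_i-\nabla\ell_i^\top f_j+\lambda^\top[f_i,f_j],\qquad [f_i,f_j]=\partial f_j\,f_i-\partial f_i\,f_j .
$$

The matrix $(h_{ij})_{1\le i,j\le m}$ is the *Goh matrix* (Goh, 1966).

### 2.2 Dissipativity of OCPs

**Assumption 3 (Strictness in the state).** There are a smooth $S\ge0$ and $c_0>0$ such that

$$
L(x,u)\doteq\ell(x,u)-\nabla S(x)^\top f(x,u)\ge c_0|x|^2\qquad\text{on }\mathbb X\times\mathbb U .
$$

For $\ell=x^\top Qx$ with $Q\succ0$ this holds with $S=0$. Assumptions 1–3 are in force throughout.

The function $L(0,\cdot)$ is affine, non-negative and zero at an interior point. Hence it vanishes identically, and so does $L_x(0,\cdot)$. Therefore

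$$
L(x,u)=x^\top Q(u)x+O(|x|^3),\qquad Q(u)=Q_0+\sum_iu_iQ_i\succeq c_0I\quad\text{on }\mathbb U, \tag{3}
$$

with symmetric $Q_i$. Admissible state trajectories are uniformly bounded and Lipschitz. On every interval $I$ of length at least one they thus satisfy

$$
\sup_I|x|^3\le C\int_I|x|^2dt. \tag{4}
$$

Consequently, finite cost implies $x(t)\to0$, and

$$
W(x_0)\doteq V_\infty(x_0)+S(x_0)-S(0)=\inf_{u(\cdot)}\int_0^\infty L\,dt .
$$

The data are affine in $u$, so weak-$*$ compactness yields an optimal pair for each $x_0\in\mathbb X_0\doteq\{W<\infty\}$.

We use the canonical coordinates $\chi=(x,p)$ with $p=\lambda+\nabla S(x)$. In these coordinates the formulas of Section 2.1 hold with $(L,p)$ in place of $(\ell,\lambda)$. The point $\chi=0$ corresponds to the steady-state multiplier $\bar\lambda=-\nabla S(0)$. Analyticity always refers to the coordinates $(x,\lambda)$.

The next definition is the infinite-horizon part of Definition 1 in (Faulwasser and Kellett, 2021).

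**Definition 1 (Strictness in state and input).** OCP (1) satisfies (sDI) if there are $\tilde S:\mathbb X_0\to[0,\infty)$ and $\alpha\in\mathcal K_\infty$ such that, for all optimal pairs and all $t\ge0$,

$$
\tilde S(x^\star(t))-\tilde S(x_0)\le\int_0^t\ell(z^\star)-\alpha(|z^\star|)\,ds. \tag{sDI}
$$

### 2.3 The singular stable manifold

In the LQ approximation at $\bar z$ the input is unconstrained and free of cost, so $\eta$ acts as an input $v$. This gives

$$
\min\int_0^\infty\xi^\top Q_0\xi\,dt,\qquad \xi=(v,y),\qquad \dot y=A_{21}v+A_{22}y. \tag{5}
$$

By the Hautus test, $(A_{22},A_{21})$ is stabilizable. Hence (5) has a value $y^\top P_0y$ with $P_0\succ0$, an optimal feedback $v=K_0y$, and a hyperbolic Hamiltonian matrix.

Define matrices $M$ and $D$ with columns indexed by $1\le i<j\le m$. The column $(i,j)$ of $M$ is $2(Q_jb_i-Q_ib_j)$, and that of $D$ is the $y$-component of $[f_i,f_j](0)$. Put

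$$
\Gamma\doteq M^\top\begin{bmatrix}K_0\\I\end{bmatrix}+2D^\top P_0 .
$$

At $\chi=0$ we have $(\vec h_ih_{0j})_{i,j}=-2B^\top Q_0B$, which is invertible. Near $0$ there is thus a unique analytic function $u_s(\chi)$, with $u_s(0)=0$, such that the vector field

$$
X\doteq\vec h_0+\sum_iu_{s,i}\vec h_i\qquad\text{satisfies}\qquad Xh_{0j}=0,\quad j=1,\dots,m. \tag{6}
$$

A *Goh orbit* is an orbit of $X$ along which $h$ and the Goh matrix vanish. Near $0$ it is an extremal with input $u_s$.

**Lemma 1 (The manifold $\Sigma$).** The field $X$ has a forward invariant analytic local stable manifold $\Sigma$, which is a graph over $y$. For each $\beta>0$ and sufficiently small $r$, it contains every orbit with $|\chi(t)|\le re^{-\beta t}$, $t\ge0$. On $\Sigma$ we have $h_{0j}=0$ and

$$
(h_{ij})_{1\le i<j\le m}=\Gamma y+O(|y|^2).
$$

If the Goh matrix vanishes on $\Sigma$, then every orbit in $\Sigma$ is a Goh orbit.

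*Proof.* We have

$$
Xh_j=h_{0j}+\sum_iu_{s,i}h_{ij}, \tag{7}
$$

where the sum is $O(|\chi|^2)$. The linear parts of $h$ and $(h_{0j})_j$ are $B^\top p$ and $-B^\top(2Q_0x+A^\top p)$. These $2m$ functionals are independent. By (6) and (7), they evolve nilpotently under the linearization of $X$.

On their common kernel, the linearization is the optimality system of (5). Its stable subspace is therefore

$$
\{x=(K_0y,y),\ p=(0,2P_0y)\}.
$$

The strong stable manifold theorem gives $\Sigma$, tangent to this subspace; see (Hartman, 1964) and, for analyticity, (Cabré et al., 2003). Inserting the subspace into $h_{ij}$ gives $\Gamma y$.

The $h_{0j}$ are constant along orbits and vanish at $0$, so they vanish on $\Sigma$. If the Goh matrix vanishes on $\Sigma$, then by (7) the same argument applies to $h$. ∎

## 3 Results

We first treat states and adjoints, then inputs, and finally the value function.

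### 3.1 Convergence of states and adjoints

**Lemma 2 (Decay of $W$).** There is $\kappa$ such that $W(x)\le\kappa|x|^2$ near $0$. For small $|x_0|$, every optimal pair satisfies

$$
\sup_{s\ge t}|x^\star(s)|^3\le CW(x^\star(t)),\qquad W(x^\star(t))\le W(x_0)e^{-2\beta t},\qquad \int_t^\infty|x^\star|\,ds\le C\sqrt{W(x^\star(t))}.
$$

*Proof.* The feedback $u=Kx$ gives the quadratic bound. The first estimate follows from (4), and it keeps $x^\star$ in the region where that bound holds. Hence $\frac{d}{dt}W(x^\star)=-L\le-(c_0/\kappa)W$, which gives the second estimate. The third follows from this decay and the Cauchy–Schwarz inequality on unit intervals. ∎

**Lemma 3 (Adjoint bound).** If $\sup|x|$ is sufficiently small along an extremal on $[t,T]$, then

$$
|p(t)|\le C\Big(|p(T)|+|x(T)|+\int_t^Te^{-\beta(s-t)}|x(s)|\,ds\Big).
$$

*Proof.* The minimum condition gives $H\le h_0-\rho|h|$. Thus

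$$
|B^\top p|\le C\big(|H|+|x|^2+|x||p|\big). \tag{8}
$$

The adjoint equation can therefore be written as

$$
\dot p=-(A+BK+N(u))^\top p+O(|x||p|+|x|+|H|).
$$

The term $N(u)$ need not be small. By (2), however, it is removed by the substitution $\tilde p=(I+N(\eta))^\top p$, which gives

$$
\dot{\tilde p}=-(A+BK)^\top\tilde p+O(|x||\tilde p|+|x|+|H|).
$$

For small $\sup|x|$ this equation is exponentially stable in backward time, with forcing $O(|x|+|H|)$. Finally, $H$ is constant and $|H|\le C(|p(T)|+|x(T)|)$. ∎

For an optimal pair, let $\mathcal T\doteq\{t\ge0\mid u^\star(t)\in\operatorname{int}\mathbb U\}$. This set is only known to be measurable.

**Proposition 4 (A decaying adjoint with Goh's condition).** For small $|x_0|$, every optimal pair has an adjoint $p$ with which it is an extremal with $H\equiv0$. The Goh matrix vanishes for a.e. $t\in\mathcal T$, and

$$
|x^\star(t)|+|p(t)|\le C|x_0|e^{-\beta t}. \tag{9}
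$$

In particular, $\lambda(t)\to\bar\lambda$ exponentially.

*Proof. Step 1: an adjoint of finite index.* Fix $T_0>0$ and put

$$
\mathcal T_k=\{t\le T_0\mid \operatorname{dist}(u^\star(t),\partial\mathbb U)\ge1/k\}.
$$

Let $\mathcal V$ be the space of bounded measurable functions $v$ that vanish outside some $\mathcal T_k$. For a solution $p$ of the adjoint equation along $z^\star$, define

$$
\Omega_p(v)=\int_0^{T_0}\zeta^\top H_{xx}\zeta+2v^\top H_{ux}\zeta\,dt,\qquad \dot\zeta=f_x\zeta+Gv,\quad\zeta(0)=0 .
$$

Take a finite-dimensional subspace $F\subset\mathcal V$ and finitely many measurable $w_j:[0,T_0]\to\mathbb U$. We claim that some $p$ satisfies

$$
|p(T_0)|\le CW(x^\star(T_0))^{1/3},\qquad \int_0^{T_0}h^\top(w_j-u^\star)\,dt\ge0\ \ \forall j,\qquad \operatorname{ind}\Omega_p|_F\le n. \tag{10}
$$

Here $\operatorname{ind}$ is the largest dimension of a subspace on which the form is negative definite.

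On $[0,T_0]$ use the inputs $u^\star+v+\sum_j\theta_j(w_j-u^\star)$ with $v\in F$ and $\theta_j\ge0$. They take values in $\mathbb U$ if $\pi=(v,\theta)$ lies in a small closed Euclidean ball. For $T\ge T_0+1$, minimize

$$
\int_0^TL\,dt+\kappa|x(T)|^2+|\pi|^4
$$

over such $\pi$ and over all inputs on $[T_0,T]$, subject to $x\in\mathbb X$. A minimizer $(\pi_T,z_T)$ exists, and its value is at most $W(x_0)+\kappa|x^\star(T)|^2$.

By (4), $x_T$ is uniformly small. So the state constraint is inactive, and the first two terms sum to at least $W(x_0)$. Hence $|\pi_T|^4\le\kappa|x^\star(T)|^2\to0$ as $T\to\infty$. It follows that $z_T\to z^\star$ uniformly on $[0,T_0]$ and

$$
\limsup_{T\to\infty}\int_{T_0}^TL(z_T)\,dt\le W(x^\star(T_0)).
$$

Let $p_T$ be the adjoint along $z_T$ with $p_T(T)=2\kappa x_T(T)$. It satisfies the minimum condition on $[T_0,T]$. By Lemma 3 and (4), a subsequence converges on $[0,T_0]$ to some $p$ with the first property in (10). The first-order conditions in $\theta$ give the second property.

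Now consider those $v\in F$ whose linearized state along $z_T$ vanishes at $T_0$. They form a subspace of codimension at most $n$. On it, the second derivative of the objective is the analogue of $\Omega_p$ along $(z_T,p_T)$, up to $O(|\pi_T|^2|v|^2)$. This derivative is non-negative, and passing to the limit gives the third property.

The sets of adjoints satisfying (10) are compact and have the finite intersection property. So one $p$ satisfies (10) for all $F$ and all $w_j$. In particular, it satisfies the minimum condition on $[0,T_0]$.

*Step 2: Goh's condition.* Let $\tau<T_0$ be a density point of $\mathcal T_k$. For a Lipschitz $\gamma:\mathbb R\to\mathbb R^m$ supported in $[0,1]$, put

$$
v_\varepsilon(t)=\mathbf 1_{\mathcal T_k}(t)\,\dot\gamma\big((t-\tau)/\varepsilon\big).
$$

Then $\zeta(t)=\varepsilon G(x^\star(\tau))\gamma((t-\tau)/\varepsilon)+o(\varepsilon)$ uniformly in $t$. Since $H_{ux}$ is continuous in $t$,

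$$
\lim_{\varepsilon\to0}\varepsilon^{-2}\Omega_p(v_\varepsilon)=2\sum_{i<j}h_{ij}(\chi(\tau))\int_0^1\gamma_i\dot\gamma_j\,ds .
$$

Suppose $h_{ij}(\chi(\tau))\neq0$. On $[0,1]$ take

$$
\gamma_i=\sum_{l=1}^{n+1}e_l(\cos2\pi ls-1),\qquad \gamma_j=\pm\sum_{l=1}^{n+1}e_l\sin2\pi ls,
$$

and set the other components to zero. For one choice of sign the limit is negative definite in $e\in\mathbb R^{n+1}$. This contradicts the index bound.

*Step 3: the limit $T_0\to\infty$.* By Lemma 3, a subsequence of these adjoints converges locally uniformly. The minimum condition and Goh's condition pass to the limit. The terminal values in (10) tend to zero, so the limit satisfies $H\equiv0$ and $|p(t)|\le C\int_t^\infty|x^\star|\,ds$. Together with (2) and Lemma 2, this gives

$$
|p(t)|+|y^\star(t)|\le C\sqrt{W(x^\star(t))}\le C\min\{|x^\star(t)|,\ |x_0|e^{-\beta t}\}. \tag{11}
$$

*Step 4: absence of peaking.* Put $R=p_\eta^\top\eta^\star$, where $p_\eta=B^\top p$. By (8) and (11), $|R|\le C|x^\star|^3$.

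From $H=0$ we get $p_\eta^\top\dot\eta^\star=-L+O(|x_0||x^\star|)$. By (3), $L_xx^\star\ge0$, so the adjoint equation and (11) give $\dot p_\eta^\top\eta^\star\le C|x_0||x^\star|$. Thus

$$
\dot R\le-c_0|x^\star|^2+C|x_0||x^\star| .
$$

Choose a constant $C_1>1$ such that $\dot R\le-\frac{c_0}{2}|x^\star|^2$ whenever $|x^\star|\ge C_1|x_0|$. On each component of $\{t\mid |x^\star|>C_1|x_0|\}$, integration gives $\int|x^\star|^2dt\le C|x_0|^3$. Since $x^\star$ is Lipschitz, $\sup|x^\star|\le C|x_0|$ follows.

Applying this to tails gives $|x^\star(t)|\le C|x^\star(s)|$ for $s\le t$. For $t\ge1$, averaging over $s\in[t-1,t]$ yields $|x^\star(t)|^2\le CW(x^\star(t-1))$. This proves (9). ∎

### 3.2 Convergence or permanent saturation of the inputs

Goh's condition allows us to transfer the dissipation inequality from the steady state to nearby singular arcs.

**Lemma 5 (Dissipativity relative to a Goh orbit).** Let $\chi'=(x',p')$ be a Goh orbit with input $u'$ and $|\chi'|\le r$, where $r$ is sufficiently small. There are matrices $E(t)=I+O(r)$ with $EB=G(x')$, and a function $\varphi(t,x)=O(|x-x'(t)|)$ with $\nabla_x\varphi(t,x')=p'$, such that the following holds.

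In the coordinates $x=x'+Ed$, the dynamics $\dot d=\hat f(t,d,u)$ and the cost

$$
\hat L\doteq L(x,u)+\varphi_t+\varphi_xf(x,u)-L(x',u')
$$

satisfy, for $|x|\le r$ and $u\in\mathbb U$,

$$
\hat f=B(u-u')+g,\qquad |g|+|g_t|\le C|d|,\qquad |g_d|+|\dot u'|\le C,
$$

$$
c|d|^2\le\hat L\le C|d|^2,\qquad \hat L_d\,d\ge0,\qquad |\hat L_d|\le C|d|,\qquad|\hat L_t|\le C|d|^2 .
$$

Extremals of (1) become extremals for $(\hat f,\hat L)$, with adjoint $\mu=E^\top(p-\nabla_x\varphi)$.

*Proof.* Write $G=G(x')$. Let $E$ be the identity matrix with its first $m$ columns replaced by $G$. Let $Y$ have the columns $\nabla_xh_i(\chi')$. The Goh matrix vanishes, so $G^\top Y$ is symmetric. With the pseudo-inverse $G^+$, the matrix

$$
\Pi=-YG^+-(YG^+)^\top+(G^+)^\top G^\top YG^+
$$

is symmetric and satisfies $\Pi G=-Y$. Put

$$
\varphi=p'^\top(x-x')+\tfrac12(x-x')^\top\Pi(x-x').
$$

The quantities $E$, $\Pi$, $u'$ and their time derivatives are smooth functions of $\chi'(t)$, and $|\Pi|+|\dot\Pi|=O(r)$.

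At $d=0$ we have, for every $u$,

$$
\hat f=B(u-u'),\qquad \hat L=h(\chi')^\top(u-u')=0,\qquad \nabla_d\hat L=E^\top(Y+\Pi G)(u-u')=0 .
$$

Moreover, $\hat L_{dd}=2Q(u)+O(r)$. The estimates follow from (3) and Taylor's formula. The last statement is the transformation rule for extremals under a change of state coordinates and the addition of a total derivative to the cost. ∎

The next lemma shows that an extremal can join or leave a Goh orbit only at a speed bounded away from zero.

**Lemma 6 (No slow junctions).** Let $\chi$ be an extremal and $\chi'$ a Goh orbit on a compact interval $I$. Suppose that $|\chi|,|\chi'|\le r$ with $r$ sufficiently small, and that $\chi(t_0)=\chi'(t_0)$ for some $t_0\in I$. Then $\chi=\chi'$ on a subinterval that contains $t_0$ and omits at most a length $Cr$ at each end of $I$.

*Proof.* Use Lemma 5 and split $d=(d_\eta,d_y)$ and $\mu=(\mu_\eta,\mu_y)$. We have

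$$
|\dot\mu|\le C(|d|+|\mu|),\qquad |\dot d_y|\le C|d|. \tag{12}
$$

Let $I_0\ni t_0$ be the maximal interval, possibly a point, on which $d=0$. On $I_0$, both $\mu$ and the minimized Hamiltonian $\hat H=\hat L+\mu^\top\hat f$ vanish.

Consider $t\in I$ at distance $\tau\in(0,1]$ from $I_0$, on either side. All integrals below are taken over the interval between $I_0$ and $t$. By maximality, $J(\tau)\doteq\int|d|^2ds$ is positive. From (12),

$$
|\mu|+|d_y|\le C\sqrt{\tau J},\qquad \int|\mu||d|\,ds\le C\tau J. \tag{13}
$$

Testing the minimum condition with $u'-\frac\rho2\mu_\eta/|\mu_\eta|$ gives

$$
|\mu_\eta|\le C\big(|\hat H|+|d|^2+|\mu||d|\big). \tag{14}
$$

Hence

$$
\Big|\frac{d}{dt}\hat H\Big|=|\hat L_t+\mu^\top\hat f_t|\le C\big(|\hat H|+|d|^2+|\mu||d|\big),
$$

and Gronwall's lemma yields $|\hat H|\le CJ$. Next,

$$
\frac{d}{dt}(\mu^\top d)=-\hat L_d\,d-\mu^\top g_d\,d+\hat H-\hat L\le-c|d|^2+C|\mu||d|+CJ .
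$$

We integrate and use (13) and (14) to obtain

$$
cJ\le|\mu^\top d|+C\tau J\le C|d|\big(J+|d|^2+|\mu||d|\big)+C\tau J .
$$

Here $|\mu||d|^2\le C\tau J+|d|^4$. So there is $\tau_0>0$, independent of $r$, such that $J\le C|d|^3$ for $\tau\le\tau_0$ and small $r$.

Since $dJ/d\tau=|d|^2$, this implies $\frac{d}{d\tau}J^{1/3}\ge c$. Therefore

$$
\tau\le CJ^{1/3}\le C|d|\le Cr\qquad\text{whenever }\tau\le\tau_0 .
$$

For small $r$ the value $\tau=\tau_0$ is thus not attained in $I$, and the assertion follows. ∎

**Theorem 7 (Input dichotomy).** For sufficiently small $|x_0|$, every optimal pair is of exactly one of the following types.

- **(a)** There is $t_1\le C|x_0|$ such that, on $[t_1,\infty)$, the extremal of Proposition 4 is a Goh orbit in $\Sigma$. In particular, $|u^\star(t)|\le C|x_0|e^{-\beta t}$ for $t\ge t_1$.
- **(b)** $u^\star(t)\in\partial\mathbb U$ for almost every $t\ge0$.

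*Proof.* The two types exclude each other. Suppose that (b) fails, so that $\mathcal T$ has positive measure. We use repeatedly that if a Lipschitz function vanishes a.e. on $\mathcal T$, then so does its derivative.

The minimum condition and Proposition 4 give $h_j=h_{ij}=0$ a.e. on $\mathcal T$, for $1\le i,j\le m$. Differentiating $h_j$ gives $h_{0j}=0$. Differentiating once more gives $u^\star=u_s(\chi)$. Thus $\dot\chi=X(\chi)$ a.e. on $\mathcal T$.

By induction, all functions $X^kh_j$ and $X^kh_{ij}$ vanish at $\chi(t)$ for a.e. $t\in\mathcal T$. By analyticity, the orbit of $X$ through such a point is a Goh orbit.

Call $t$ *good* if the orbit through $\chi(t)$ is a Goh orbit. By (9), this orbit exists on $[t-1,t+1]$ and is $O(|x_0|)$ there. Lemma 6 shows that it coincides with $\chi$ on $[t-1,t+1]\cap[0,\infty)$, up to end pieces of length $C|x_0|$. All these times of coincidence are again good.

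Repeating the argument in both time directions shows that $\chi$ is a Goh orbit on $[t_1,\infty)$ for some $t_1\le C|x_0|$. By (9) and Lemma 1, this orbit lies in $\Sigma$. ∎

**Remark 1 (Oscillation).** By (2) and (9), $|\int_t^{t'}u^\star ds|\le C|x_0|e^{-\beta t}$ for $t'\ge t$. In case (b) we also have $|u^\star|\ge\rho$. For a suitable $C$, the input therefore varies by at least $\rho/2$ on every interval $[t,t+C|x_0|e^{-\beta t}]$. Its amplitude persists while its frequency grows at least exponentially.

### 3.3 Equivalence of dissipativity and input convergence

**Theorem 8 (Equivalence conditions).** The following statements are equivalent.

1. OCP (1) satisfies (sDI).
2. For every $x_0\in\mathbb X_0$, every optimal input converges to $\bar u=0$.
3. Every optimal pair starting sufficiently close to $0$ is of type (a).
4. The Goh matrix vanishes on $\Sigma$ near $0$.

If they fail, there is a nonzero homogeneous polynomial $\phi$, of some degree $k\ge1$, with the following property. For small $|x_0|$, all optimal pairs from $x_0=(\eta_0,y_0)$ are of type (b) unless

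$$
|\phi(y_0)|\le C|x_0|^{k+1}. \tag{15}
$$

The set (15) has Lebesgue density zero at the origin.

*Proof.* *1 ⇒ 3 and 2 ⇒ 3.* Along an optimal pair, $\int_0^t\ell\,ds$ is bounded in $t$. So (sDI) gives $\int_0^\infty\alpha(|z^\star|)\,dt<\infty$, which excludes type (b). Statement 2 excludes it as well.

*3 ⇒ 1 and 3 ⇒ 2.* An optimal state reaches the ball of radius $r$ within time $W(x_0)/(c_0r^2)$. For a small fixed $r$, its tail is then of type (a). This proves statement 2. It also shows that

$$
\sigma(x_0)\doteq\sup\int_0^\infty|z^\star|^2dt<\infty,
$$

where the supremum is over the optimal pairs from $x_0$. Concatenations of optimal pairs are optimal, so

$$
\sigma(x_0)\ge\int_0^t|z^\star|^2ds+\sigma(x^\star(t)).
$$

Hence (sDI) holds with $\tilde S=S+\sigma$ and $\alpha(s)=s^2$.

*3 ⇒ 4 and the last assertion.* Suppose that statement 4 fails. Then some entry of the Goh matrix, restricted to $\Sigma$, is a nonzero analytic function of $y$ that vanishes at $0$. Let $\phi$ be its homogeneous part of lowest degree $k$.

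For a pair of type (a), this function vanishes at $y^\star(t_1)$. By (2) and (9),

$$
|y^\star(t_1)-y_0|\le Ct_1|x_0|\le C|x_0|^2,
$$

which implies (15). The fraction of the ball of radius $\varepsilon$ covered by (15) is at most the fraction of the unit ball on which $|\phi|\le C\varepsilon$. This tends to zero with $\varepsilon$. In particular, statement 3 fails.

*4 ⇒ 3.* Let $\Sigma_x$ be the projection of $\Sigma$ to the state space. Its tangent space at $0$ is complementary to $\operatorname{im}B$. Hence $(x',e)\mapsto x'+G(x')e$ is a local diffeomorphism from $\Sigma_x\times\mathbb R^m$ to $\mathbb R^n$. Write

$$
x_0=x'(0)+G(x'(0))e,\qquad |e|\le C\operatorname{dist}(x_0,\Sigma_x).
$$

By Lemma 1, the orbit in $\Sigma$ above $x'(0)$ is a Goh orbit. Lemma 5 applies to it, with $d(0)=(e,0)$.

We construct a comparison input. First steer $d_\eta$ to zero along a straight line at speed $\rho/2$. This takes time $O(|e|)$, contributes $O(|e|^3)$ to $\int\hat L\,dt$, and ends with $|d|=O(|e|^2)$. Then apply $u=u'+K(x-x')$. Under this feedback,

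$$
\frac{d}{dt}(x-x')=\big(A+BK+O(|x_0|)\big)(x-x'),
$$

so the remaining contribution is $O(|e|^4)$.

For trajectories from $x_0$ that converge to $0$, the integrals $\int_0^\infty\hat L\,dt$ and $\int_0^\infty L\,dt$ differ by a constant. Optimality therefore gives

$$
\int_0^\infty|x^\star-x'|^2dt\le C\operatorname{dist}(x_0,\Sigma_x)^3. \tag{16}
$$

Put $J(t)=\int_t^\infty\operatorname{dist}(x^\star,\Sigma_x)^2ds$. Applying (16) to tails gives $\dot J\le-cJ^{2/3}$, so $x^\star$ reaches $\Sigma_x$ in finite time. By (16), it then follows the projection of an orbit in $\Sigma$. Since $G$ is injective, its input is $u_s$ from then on. This excludes type (b). ∎

**Corollary 9 (Bracket tests).**

- **(i)** The statements of Theorem 8 hold if $m=1$. More generally, they hold if there are smooth functions $c_{ij}^k(x)$ with $h_{ij}=\sum_{k=1}^mc^k_{ij}h_k$ near $0$, for $1\le i,j\le m$.
- **(ii)** They fail if $\Gamma\neq0$.
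- **(iii)** If $[f_i,f_j](0)\notin\operatorname{im}B$ for some $1\le i,j\le m$, they fail for every cost $\ell=x^\top Qx$ with $Q\succ0$.

*Proof.* (i) Along an orbit in $\Sigma$, (7) is a linear homogeneous equation for $h$ whose coefficients decay exponentially. Since $h\to0$, we get $h\equiv0$. Hence the Goh matrix vanishes on $\Sigma$.

Part (ii) follows from Lemma 1. In (iii) we take $S=0$. Then $M=0$ and $\Gamma=2D^\top P_0\ne0$. ∎

**Example 1 (Beyond the bracket tests).** Let $\dot\eta=u\in\mathbb R^2$ and $\ell=|x|^2$, and consider

$$
\dot y=-y+\eta_1^2u_2\qquad\text{or}\qquad \dot y=-y+y^k\eta_1u_2,\quad k\ge1 .
$$

In both cases $\Sigma=\{\eta=0,\ p=(0,y)\}$ and $\Gamma=0$.

In the first system, $h_{12}=2\eta_1p_y$ vanishes on $\Sigma$. All optimal inputs converge, although the input fields are not involutive. In the second, $h_{12}=y^{k+1}$ on $\Sigma$, so permanent saturation occurs. Thus a perturbation of arbitrarily high order can destroy (sDI) for an LQ problem.

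### 3.4 The value function

We now quantify the gain from oscillating inputs. A *loop* is a periodic Lipschitz curve $\gamma:\mathbb R\to\mathbb R^m$ with mean zero and $\dot\gamma\in\mathbb U$ a.e. Writing $\langle\cdot\rangle$ for the mean over a period, we set

$$
a(\gamma)=\big(\langle\gamma_i\dot\gamma_j\rangle\big)_{i<j},\qquad q(\gamma)=\langle\gamma^\top B^\top Q(\dot\gamma)B\gamma\rangle .
$$

Taking the infimum over finite convex combinations of loops, define

$$
\Psi(a)\doteq\inf\Big\{\sum_k\theta_kq(\gamma_k)\ \Big|\ \sum_k\theta_ka(\gamma_k)=a\Big\}.
$$

The function $\Psi$ is convex and non-negative. Circles in the coordinate planes show that it is finite. The substitution $\gamma\mapsto s\gamma(\cdot/s)$ shows that $\Psi(sa)=s^2\Psi(a)$ for all real $s$.

The *averaged OCP* has the unconstrained inputs $v$ and $a$:

$$
V_{\rm av}(y_0)\doteq\inf\int_0^\infty\mathcal L(\xi,a)\,dt,\qquad \dot y=A_{21}v+A_{22}y+Da,\quad y(0)=y_0, \tag{17}
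$$

where $\xi=(v,y)$ and $\mathcal L(\xi,a)=\xi^\top Q_0\xi+\xi^\top Ma+\Psi(a)$.

**Theorem 10 (Second-order expansion of $V_\infty$).** As $x=(\eta,y)\to0$,

$$
V_\infty(x)=S(0)-S(x)+V_{\rm av}(y)+o(|x|^2).
$$

If $m=2$, then $\Psi(a)=\psi a^2$ with $\psi>0$. In this case (17) is a regular LQ problem with three inputs, and $V_{\rm av}(y)=y^\top Py$, where $P$ is the stabilizing solution of its algebraic Riccati equation.

*Proof.* For a loop we have $\langle\gamma\rangle=\langle\dot\gamma\rangle=0$, and $\langle\gamma\dot\gamma^\top\rangle$ is skew-symmetric. For constant $\xi=(v,y)$ this gives

$$
\begin{aligned}
\big\langle[0\ \ I]\,(A+N(\dot\gamma))(\xi+B\gamma)\big\rangle&=A_{21}v+A_{22}y+Da(\gamma),\\
\big\langle(\xi+B\gamma)^\top Q(\dot\gamma)(\xi+B\gamma)\big\rangle&=\xi^\top Q_0\xi+\xi^\top Ma(\gamma)+q(\gamma).
\end{aligned} \tag{18}
$$

By (3), the second line is at least $c_0(|\xi|^2+\langle|\gamma|^2\rangle)$. With $\bar\rho=\max_{\mathbb U}|u|$ we also have $|a(\gamma)|^2\le\bar\rho^2\langle|\gamma|^2\rangle$. Hence

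$$
\mathcal L(\xi,a)\ge c_0\big(|\xi|^2+|a|^2/\bar\rho^2\big). \tag{19}
$$

For $m=2$ the variable $a$ is scalar, so homogeneity and (19) give the claims about (17). For every $m$, the function $V_{\rm av}$ is homogeneous of degree two and $V_{\rm av}(y)\le y^\top P_0y$.

By homogeneity and compactness of the unit sphere, it suffices to prove that

$$
\varepsilon^{-2}W(\varepsilon\xi_\varepsilon)\to V_{\rm av}(y_0)\qquad\text{whenever }\varepsilon\to0\text{ and }\xi_\varepsilon\to(\eta_0,y_0).
$$

In the rest of the proof, $\tilde x=(\eta,y)$ denotes $x/\varepsilon$. For bounded $\tilde x$, (2) and (3) give

$$
\varepsilon\dot\eta=u+O(\varepsilon),\qquad \dot y=[0\ \ I](A+N(u))\tilde x+O(\varepsilon),\qquad \varepsilon^{-2}L=\tilde x^\top Q(u)\tilde x+O(\varepsilon). \tag{20}
$$

*Lower bound.* Along an optimal pair, $|\tilde x(t)|\le Ce^{-\beta t}$ by (9). Fix $T$ and divide $[0,T]$ into intervals $[t_k,t_k+\Delta]$ with $\Delta$ of order $\sqrt\varepsilon$. By (20), for a suitable $C$ the curve

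$$
s\mapsto(1+C\varepsilon)^{-1}\eta(t_k+\varepsilon s),\qquad 0\le s\le\Delta/\varepsilon,
$$

has its velocity in $\mathbb U$. Close it by a segment of bounded duration and subtract its mean $v_k$. This produces a loop $\gamma_k$.

Closing the curve changes the means in (18) by $O(\varepsilon/\Delta)$, and freezing $y$ changes them by $O(\Delta)$. With $a_k=a(\gamma_k)$ we therefore get

$$
y(t_k+\Delta)-y(t_k)=\Delta\big[A_{21}v_k+A_{22}y(t_k)+Da_k+O(\sqrt\varepsilon)\big],
$$

$$
\varepsilon^{-2}\int_{t_k}^{t_k+\Delta}L\,dt\ge\Delta\big[\mathcal L((v_k,y(t_k)),a_k)-C\sqrt\varepsilon\big].
$$

Apply the bounded piecewise constant inputs $(v_k,a_k)$ in (17). By Gronwall's lemma, the resulting state $\bar y$ satisfies $\bar y-y\to0$ uniformly on $[0,T]$. Thus

$$
\varepsilon^{-2}W(\varepsilon\xi_\varepsilon)\ge V_{\rm av}(y_0)-V_{\rm av}(\bar y(T))-o(1)\ge V_{\rm av}(y_0)-Ce^{-2\beta T}-o(1).
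$$

Let $\varepsilon\to0$ and then $T\to\infty$.

*Upper bound.* Fix $\delta>0$. By (19), there are $T$ and $L^2$ inputs for (17) with $|y(T)|<\delta$ and with cost below $V_{\rm av}(y_0)+\delta$ on $[0,T]$. These strict inequalities persist under two approximations.

First make the inputs piecewise constant. Then, on each piece, write $a$ as a nearly optimal convex combination in the definition of $\Psi$, and switch rapidly among its loops. We obtain finitely many intervals, each carrying a constant $v$ and a loop $\gamma$. On each interval, dynamics and cost are given by the right-hand sides of (18).

In (20), prescribe on each interval

$$
\eta(t)=v+(1-C_2\varepsilon)\gamma(t/\varepsilon).
$$

Connect these pieces, the initial value and the final value $\eta(T)=0$ by segments with $|\varepsilon\dot\eta|\le\rho/2$ and total duration $O(\varepsilon)$. The $\eta$-equation then determines an input $u=\varepsilon\dot\eta+O(\varepsilon)$. It lies in $\mathbb U$ if $C_2$ is large, depending on the chosen pieces, and $\varepsilon$ is small.

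By periodic averaging and (18), $y$ and the scaled cost converge on $[0,T]$ to their averaged counterparts. Lemma 2 bounds the scaled cost after time $T$ by $\kappa\delta^2$. Hence

$$
\limsup_{\varepsilon\to0}\varepsilon^{-2}W(\varepsilon\xi_\varepsilon)\le V_{\rm av}(y_0)+\delta+\kappa\delta^2 .
$$

Letting $\delta\to0$ completes the proof. ∎

**Corollary 11 (Validity of the LQ approximation).**

- **(i)** $V_{\rm av}(y)\equiv y^\top P_0y$ if and only if $\Gamma=0$. If $\Gamma y_0\ne0$, then $V_{\rm av}(y_0)<y_0^\top P_0y_0$.
- **(ii)** Any family of admissible inputs with $\|u\|_\infty\to0$ as $x_0\to0$ has cost $\int_0^\infty L\,dt\ge y_0^\top P_0y_0-o(|x_0|^2)$.

*Proof.* By completion of squares, a finite cost $\mathcal J$ in (17) equals

$$
\mathcal J=y_0^\top P_0y_0+\int_0^\infty\mathcal L\big((v-K_0y,0),a\big)+a^\top\Gamma y\,dt .
$$

If $\Gamma=0$, the integral is non-negative. If $\Gamma y_0\neq0$, the feedback $v=K_0y$, $a=-s\Gamma y$ makes it negative for small $s>0$. This proves (i).

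For (ii), apply Theorem 10 with the input set $\delta\mathbb U$, $0<\delta<1$. By (19), $|\int a^\top\Gamma y\,dt|\le C\delta\mathcal J$. Hence $(1+C\delta)\mathcal J\ge y_0^\top P_0y_0$, and $\delta$ is arbitrary. ∎

**Example 2 (Unicycle tracking).** A unicycle following a straight reference at unit speed has the error dynamics (Kanayama et al., 1990)

$$
\dot\eta_1=u_1-yu_2+\cos\eta_2-1,\qquad\dot\eta_2=u_2,\qquad \dot y=\sin\eta_2+\eta_1u_2 .
$$

Let $\ell=|x|^2$ and $\mathbb U=\{|u|\le\rho\}$. The linearization is controllable, and $P_0=1$, $D=1$, $M=0$.

By Theorem 8, (sDI) fails. For small $|x_0|$ with $|y_0|>C|x_0|^2$, every optimal input satisfies $|u^\star(t)|=\rho$ for almost all $t\ge0$.

For any loop,

$$
|a(\gamma)|=\tfrac12|\langle\gamma_1\dot\gamma_2-\gamma_2\dot\gamma_1\rangle|\le\tfrac\rho2\sqrt{q(\gamma)},
$$

with equality for circles traversed at speed $\rho$. Thus $\psi=4/\rho^2$. The Riccati equation reads $1=P^2(1+\rho^2/4)$, and

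$$
V_\infty(x)=\frac{y^2}{\sqrt{1+\rho^2/4}}+o(|x|^2).
$$

The LQ approximation predicts $y^2$ for every $\rho$.

## 4 Discussion

### 4.1 Overview of results

*Mechanism.* Near the steady state, the input can move $\eta$ at a speed of order one. On a circle of radius $O(|x|)$, this motion sweeps area at a rate $O(|x|)$. It therefore moves the state along a Lie bracket at a speed comparable to that of the linear dynamics, and at a comparable cost $O(|x|^2)$. The Goh matrix prices this motion. Its leading part $\Gamma$ decides whether the quadratic part of $V_\infty$ changes. Any nonzero term on $\Sigma$, of whatever order, causes permanent saturation.

*Scope.* Analyticity is used in Theorems 7 and 8, but not in Proposition 4 or Theorem 10. We have shown that the exceptional initial states in Theorem 8 have density zero at the origin. We have not shown that they form a null set. Strictness in the input along finite-horizon optimal solutions is not addressed.

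### 4.2 Links to existing results

*Converse dissipativity results.* Faulwasser and Kellett (2021) derive strict dissipativity from exponential stability under an additional exponential bound on the optimal inputs. Under Assumptions 1–3, Theorem 8 determines exactly when such a bound holds near the steady state. Example 2 shows that it cannot be dropped.

A similar hypothesis is needed in their converse result based on exponential convergence of the dual variables. To see this, add the total derivative $\eta^\top\dot\eta$ to the cost in Example 2. The optimal pairs do not change, and the Hessian of $H$ in $(x,u)$ at $\bar z$ becomes

$$
\begin{bmatrix}2I&B\\B^\top&0\end{bmatrix}.
$$

This matrix is nonsingular, as required there. The adjoint and the constraint multiplier $|h|/(2\rho)$ decay exponentially, yet (sDI) fails. The reason is that $\dot\lambda$ does not decay.

*Turnpikes and singular arcs.* Trélat and Zuazua (2015) obtain exponential estimates for states, inputs and adjoints under a strong Legendre condition, which fails here. Transitions from saturated to singular arcs are classical for linear single-input systems (Wonham and Johnson, 1964). Singular arcs also underlie the exact turnpikes of Faulwasser and Bonvin (2017). Recently, Bonnard and Mendico (2026) studied long-time singular dynamics for a homogeneous single-input system. By Corollary 9, the failure of (sDI) found here needs at least two inputs. It also differs from Fuller's phenomenon (Zelikin and Borisov, 1994), where switchings accumulate at a finite junction time.

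*Goh's condition.* Deriving Goh's condition from finiteness of an index is standard (Agrachev and Sachkov, 2004, Chap. 20). The penalization and finite intersection argument in Proposition 4 follows ideas of Arutyunov (2000). Pointwise finite-horizon versions with input constraints are given by Frankowska and Tonon (2013).

Chitour et al. (2008) use repeated differentiation along singular extremals, together with Goh's condition, to exclude singular minimizers for generic systems with sufficiently many inputs. Theorem 7 borrows this differentiation argument. Lemmas 5 and 6 turn it into an infinite-horizon dichotomy and an equivalence that need no genericity.

*Loops and averaging.* The functional $q(\gamma)$ is closely related to the Legendre-type condition of Milyutin and Dmitruk for singular extremals; see (Dmitruk, 1999). That theory already shows that an inactive input constraint can affect local optimality, through cycles with velocities in $\mathbb U$.

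The generation of brackets by fast oscillations is classical for inputs of growing amplitude (Kurzweil and Jarník, 1987). Guerra and Sarychev (2015) treat non-commuting fields with impulsive inputs. The proof of Theorem 10 follows the averaging approach to singularly perturbed OCPs (Artstein and Gaitsgory, 2000). In our setting the inputs stay bounded, and the small parameter is the distance to the steady state.

## 5 Conclusions

Under Assumptions 1–3, optimal states and suitable adjoints of a singular infinite-horizon OCP converge exponentially, but the optimal inputs need not converge. Near the steady state they either join a singular arc after a short transient or remain saturated forever. Convergence of all optimal inputs is equivalent to strict dissipativity in state and input along optimal solutions, and to the vanishing of the Goh matrix on $\Sigma$. The quadratic part of the value function is given by an averaged OCP in which Lie brackets act as additional inputs.
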